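# Storage Limits of Statistical Inference for Support Vector Machines in High Dimensions: Tight Bounds Between Offline and Online Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online confidence intervals for a sparse support vector machine (SVM) are currently built from $p\times p$ summary matrices, which in high dimensions are larger than the data they replace. We determine how much must be stored. Suppose that $n$ independent observations arrive one at a time, the coefficient vector is $s$-sparse, the Hessian and its inverse have bounded absolute row sums, and $p\ge n^3$ is polynomial in $n$. For $s$ up to $n^{2/5}$, the storage needed for root-$n$ intervals for all coefficients is
$$p\,\big(1+s^{11/4}n^{-1/2}+s^{9/2}n^{-1}\big)$$
bits, up to a factor $n^{o(1)}$. A new one-pass estimator attains this bound and has the Bahadur representation of the classical offline SVM. With polynomially less storage, every valid procedure has intervals of length at least of order $\sqrt{\log p/n}$. For $s\ge n^{2/7}$ we also locate the boundary between offline and online data. Batches smaller than $s^{5/2}$ save essentially no storage, while larger batches reduce it to nearly $p$ bits.

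## 1 Introduction

Classification data with many features often arrive as a stream that cannot be kept. Linear SVMs are a standard tool for such data, and confidence intervals for their coefficients show which features affect the decision boundary. Since these features are unknown in advance, an interval must be available for every coefficient.

Zhou, Xia and Zhang (2026) proposed an online debiased estimator for this task. It replaces past observations by summary statistics, including two $p\times p$ matrices. When $p>n$, these take more room than the $np$ numbers in the full dataset. The motivating question therefore remains: how small can the summary be without losing valid inference?

We show that the answer is $p\,\mathcal M(s,n)$ bits, where
$$\mathcal M(s,n)=1+\frac{s^{11/4}}{\sqrt n}+\frac{s^{9/2}}{n}.$$
Up to factors $n^{o(1)}$, there are three phases.

| Sparsity | Necessary and sufficient storage |
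|---|---|
| $s\le n^{2/11}$ | $p$ |
| $n^{2/11}\le s\le n^{2/7}$ | $p\,s^{11/4}/\sqrt n$ |
| $n^{2/7}\le s\le n^{2/5}$ | $p\,s^{9/2}/n$ |

Beyond the last phase, no amount of storage suffices. Our contributions are as follows.

First, we construct a debiased estimator that attains these bounds. It never forms a Hessian matrix. Instead, it inspects a random subset of the entries, one tile at a time, using observations near the margin. The scaling condition of Zhou et al. (2026) requires $s\ll n^{1/9}$. In that range our estimator needs nearly linear storage, and it remains valid up to $s\approx n^{2/5}$.

Second, we prove matching lower bounds for all procedures, with unlimited computation and independent, identically distributed data. Point estimation needs only nearly linear storage in all three phases. The additional storage is thus a cost of inference itself.

Third, we study the batch size, which interpolates between online and offline data. In the third phase the transition is discontinuous. The required storage stays at $p\,s^{9/2}/n$ until the batch size reaches $s^{5/2}$, and then drops to $p$.

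### 1.1 Related literature

Debiasing goes back to Zhang and Zhang (2014) and van de Geer et al. (2014). Liang et al. (2024) treat nondifferentiable classification losses offline. For streams, Luo et al. (2023) and Zhou et al. (2026) retain a full Hessian estimate. Gao et al. (2026) and Weng et al. (2026) remove restrictions on the number of batches, again using Hessian summaries. Han et al. (2024) use $O(p)$ storage for one prespecified coefficient of a generalized linear model. Running their method for every coefficient takes order $p^2$ storage.

Memory lower bounds for sparse regression were given by Steinhardt and Duchi (2015), for memory below the dimension. Dagan and Shamir (2018) obtain tight bounds for detecting a correlated pair, when the correlation is so weak that the sample size far exceeds the dimension. Garg et al. (2026) and the preprint arXiv:2612.42591 treat other planted testing problems. For noisy parities, see Garg et al. (2021) and arXiv:2612.49123. Our problem requires a sharp tradeoff for a planted star of correlations, with far fewer observations than variables.

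Several ideas below are borrowed.

- Truncating a likelihood ratio along the computation comes from Raz (2017) and Garg, Raz and Tal (2018).
- Our row and column loads are variants of the information cost of Braverman et al. (2020).
- Hiding a bias in the inner product of two sparse vectors follows Cai and Guo (2017).
- Sampling matrix entries according to their size follows Achlioptas and McSherry (2007).
- Sparse estimation with linear storage was studied by Agarwal et al. (2012).

### 1.2 Organization of the paper

Section 2 defines the storage model and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. All proofs are in Appendices A–C.

### 1.3 Notations

Write $L=\log p$. For a matrix $G$, $\|G\|_{L_1}$ is its largest absolute row sum, $\|G\|_\infty$ its largest absolute entry, $\|G\|_{\rm op}$ its spectral norm, and $G_j$ its $j$-th column. The maps $\operatorname{clip}(t,c)=\max\{-c,\min(t,c)\}$ and $\operatorname{soft}(t,c)=t-\operatorname{clip}(t,c)$ act entrywise.

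A quantity is *negligible* if it tends to zero faster than every power of $1/p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We take union bounds over polynomially many such events without comment. Constants $c,C$ do not depend on $n,p,s$ or on the distribution within the class considered.

## 2 Methodology

### 2.1 The SVM for the offline dataset

Let $(Y_i,X_i)\in\{-1,1\}\times\mathbb R^p$, $i\le n$, be independent copies of $(Y,X)$. Put $V=Y(1,X^\top)^\top$, with coordinates indexed by $0,\dots,p$. Define
$$\mathcal R(\beta)=\mathbb E(1-V^\top\beta)_+,\qquad \beta^*=\arg\min_\beta\mathcal R(\beta),\qquad \psi(\beta)=V\,\mathbf 1\{V^\top\beta<1\}.$$
Let $H=\nabla^2\mathcal R(\beta^*)$, $\Theta=H^{-1}$ and $\sigma_j^2=\mathbb E\{\Theta_j^\top\psi(\beta^*)\}^2$. In fixed dimension, the SVM has influence function $\Theta\psi(\beta^*)$ (Koo et al., 2008).

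For a segment $D$ of $N$ observations, let $\bar\psi_D(\beta)$ be the average of the $\psi_i(\beta)$. Given a pilot estimate $\hat\beta$, put
$$\hat H_D(h)=\frac1{2Nh}\sum_{i\in D}\mathbf 1\{|1-V_i^\top\hat\beta|\le h\}\,V_iV_i^\top .$$
This is the Hessian of the hinge loss smoothed with the uniform kernel. The ideal debiased estimator is $\hat\beta+H^{-1}g$, where $g=\bar\psi_D(\hat\beta)$. We leave the score unsmoothed, so it has no smoothing bias.

### 2.2 The SVM for the online streaming data

The observations arrive in batches of size $m$. A **$B$-bit procedure** keeps a state in $\{0,1\}^B$. After each batch, the new state is an arbitrary function of the old state, the batch, the time and a free random seed. Intervals $\mathrm{CI}_0,\dots,\mathrm{CI}_p$ are computed from the final state and the seed. Thus $m=1$ is fully online and $m=n$ is offline.

To debias all coefficients, it suffices to solve $Hd=g$ with residual $o(n^{-1/2})$ in every coordinate. We compute a coarse solution $x$, estimate $Hx$ by scanning the Hessian, and remove the remaining residual by an iteration. Only the scan needs superlinear storage.

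Set
$$\lambda=\frac L{\sqrt n},\qquad \mu=\frac1{L\sqrt n},\qquad h=\frac1{L^6\sqrt s},\qquad n_0=\lfloor n/L^4\rfloor .$$
Let $A$ be the constant in the assumptions of Section 3, and let $\omega$ be a small step size depending only on $A$. Cut the stream into five consecutive windows. Windows 1, 2, 4 and 5 have length $n_0$, and window 3 contains the rest. Step $i$ below uses window $i$. Every segment consists of fresh observations, and unused observations are discarded.

**Algorithm 1 (Online debiasing by scanning).**

1. *Pilot.* Start from $\beta=0$. On each of $\lceil L^2\rceil$ equal segments $D$ of the window, update
$$\beta\leftarrow\operatorname{soft}\{\beta+\omega\bar\psi_D(\beta),\,2\omega L^4/\sqrt n\}.$$
Call the result $\hat\beta$.

2. *Coarse inverse.* Store a segment $D$ of length $\lceil L^{23}\rceil$. Let $\tilde\Theta_j$ minimize $\|v\|_1$ subject to $\|\hat H_D(L^{-7})v-e_j\|_\infty\le L^{-6}$. Form the symmetric matrix $\hat\Theta$ by keeping whichever of $\tilde\Theta_{jk},\tilde\Theta_{kj}$ is smaller in absolute value. This is the CLIME estimator (Cai et al., 2011). It is recomputed from $D$ when needed.

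3. *Score.* Over the whole window, accumulate $g=\bar\psi(\hat\beta)$ and the averages $\hat\sigma_j^2$ of $\{\hat\Theta_j^\top\psi_i(\hat\beta)\}^2$. Put $x=\hat\Theta\operatorname{clip}(g,\lambda)$.

4. *Scan.* Start from $y=0$. For each level $\rho=h^2,2h^2,4h^2,\dots$ not exceeding $2A$, put
$$\chi_\rho(t)=\operatorname{clip}(t,2\rho)-\operatorname{clip}(t,\rho),\quad \phi_\rho=\min(1,\rho L^{10}),\quad N_\rho=\Big\lceil \frac{L^{10}}{\rho^2h}\Big\rceil,\quad K_\rho=\Big\lfloor \frac n{L^6N_\rho}\Big\rfloor .$$
Select each column independently with probability $\phi_\rho$. Split the rows, and the selected columns, into as few groups as possible of size at most
$$u_\rho=\big\lceil 8(p+1)\max\{1/K_\rho,(\phi_\rho/K_\rho)^{1/2}\}\big\rceil .$$
A *tile* is a pair of a row group $I$ and a column group $J$. For each tile in turn, read a segment $D$ of length $N_\rho$. Keep only the coordinates in $I\cup J$ of the observations with $|1-V_i^\top\hat\beta|\le h$. Update
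$$y_j\leftarrow y_j+\phi_\rho^{-1}\sum_{k\in J}\chi_\rho\{\hat H_D(h)_{jk}\}\,x_k\qquad(j\in I),$$
and erase the segment.

5. *Refinement.* Start from $b^0=0$. On each of $\lceil\sqrt sL^5\rceil$ segments $D$ of length $\lceil s^{3/2}L^{20}\rceil$, update
$$b^{t+1}=\operatorname{soft}\big[b^t+\omega\{g-y-\hat H_D(h)b^t\},\,\omega\mu\big].$$
Let $\bar b$ be the average of all iterates except the last.

6. *Output* $\hat\beta^{\rm de}=\hat\beta+x+\bar b$ and $\mathrm{CI}_j=[\hat\beta_j^{\rm de}\pm1.96\,\hat\sigma_j/\sqrt n]$.

## 3 Theoretical properties

Fix $A\ge1$. Let $\mathcal P(s)$ be the class of distributions satisfying the following conditions.

**Assumption 1.** For every unit vector $v$, the sub-Gaussian norm of $v^\top V$ is at most $A$.

**Assumption 2.** Given $(Y,X_2,\dots,X_p)$, the variable $X_1$ has a density that is bounded by $A$ and $A$-Lipschitz.

**Assumption 3.** $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le A$ and $|\beta_1^*|\ge1/A$.

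**Assumption 4.** $\|H\|_{L_1}\le A$ and $\|\Theta\|_{L_1}\le A$.

Assumptions 1–3 are the parts of Assumptions 2–4 of Zhou et al. (2026) that we need. Assumption 4 corresponds to their Assumptions 5 and 6(i), with a bounded constant. It adds a bound on $\|H\|_{L_1}$ and omits their sparsity condition on $\Theta$. It implies that the eigenvalues of $H$ lie in $[1/A,A]$.

A sequence of procedures is **root-$n$ valid** if, for some $C$,
$$\liminf_n\inf_{P\in\mathcal P(s)}\min_jP(\beta_j^*\in\mathrm{CI}_j)\ge0.95,\qquad \sup_{P\in\mathcal P(s)}\max_jP(|\mathrm{CI}_j|>C/\sqrt n)\to0 .$$

### 3.1 Properties of the online estimator

**Theorem 3.1.** Suppose $p\ge n\ge s^{5/2}L^{50}$. Uniformly over $\mathcal P(s)$, w.o.p.,
$$\max_j\Big|\sqrt n(\hat\beta_j^{\rm de}-\beta_j^*)-\frac1{\sqrt n}\sum_{i=1}^n\Theta_j^\top\psi_i(\beta^*)\Big|\le\frac CL,\qquad \max_j|\hat\sigma_j-\sigma_j|\le\frac CL .$$
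Moreover $c\le\sigma_j\le C$, and Algorithm 1 is root-$n$ valid.

The representation holds for all coordinates at once and involves the whole sample. Hence the storage restriction does not increase the asymptotic variance.

**Theorem 3.2.** Under the same conditions and for large $n$, Algorithm 1 can be run with $pL^{90}\mathcal M(s,n)$ bits at every batch size. If $m\ge s^{5/2}L^{41}$, then $pL^{25}$ bits suffice.

The exponents arise as follows, ignoring logarithms. Hessian entries matter down to size $1/s$, and measuring one takes $s^2$ observations near the margin. Only $n/\sqrt s$ observations are close enough, so there is time for $n/s^{5/2}$ tiles. The tiles must cover a fraction $1/s$ of the entries, which gives the second term of $\mathcal M$. They must also visit every row, which gives the third.

### 3.2 Limits of all online procedures

The lower bound rests on a testing problem. Consider $T$ independent observations $(w_t,z_t)\in\{\pm1\}^q\times\{\pm1\}^q$. Under $Q_0$ they are uniform. For $\theta=(j,k_1,\dots,k_s)$, under $Q_\theta$ each has density
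$$1+\rho\,w_j\sum_{l=1}^sz_{k_l}$$
relative to the uniform law. We call $j$ the *row* and the $k_l$ the *columns* of the planted star.

Draw $j$ uniformly and $k_l\sim\nu_l$, all independently, where the $\nu_l$ have disjoint supports. Put $\bar\nu=\max_{l,k}\nu_l(k)$, so that $\bar\nu\ge s/q$.

**Theorem 3.3.** Let $p\to\infty$, $p/3\le q\le p$, $2\le s\le T$ and $0<\rho\le1/(2s)$. Assume $r=\lfloor\rho^{-2}L^{-6}\rfloor\ge L^2$ and $T^3\bar\nu\to0$. Let $M_T$ be the final state of a deterministic $B$-bit procedure whose batches have size at most $m'$. Suppose one of the following holds:

- (a) $\bar\nu(B+qm')=o(r)$ and $\bar\nu TB^2=o(qr^3)$;
- (b) $m'\le r/2$, $T\ge r$ and $T(B/q+1)=o(r^2)$;
- (c) $T\le r$.

Then the total variation distance between the laws of $(j,M_T)$ under $Q_0$ and under the mixture of the $Q_\theta$ tends to zero.

The row $j$ is revealed at the end, just as an interval is requested after the stream has passed. Embedding the star near the margin of an SVM gives the main lower bound.

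**Theorem 3.4.** Let $A$ exceed a suitable absolute constant, and fix $\kappa\ge3$ and $0<\varepsilon\le1/10$. Let $n^3\le p\le n^\kappa$ and $2\le s\le\sqrt n/L$. Suppose one of the following holds:

- (i) $B\le n^{-\varepsilon/2}p$;
- (ii) $B\le n^{-\varepsilon}p\,s^{11/4}/\sqrt n$ and $m\le n^{-\varepsilon}s^{3/2}$;
- (iii) $B\le n^{-\varepsilon}p\,s^{9/2}/n$ and $m\le n^{-\varepsilon}s^{5/2}$;
- (iv) $s^{5/2}\ge n^{1+\varepsilon}$.

There is $c=c(\varepsilon,\kappa)>0$ such that the following holds for large $n$. If a $B$-bit procedure covers each coefficient with probability at least $0.9$ throughout $\mathcal P(s)$, then for some $P_0\in\mathcal P(s)$ and some $j$,
$$P_0\Big(|\mathrm{CI}_j|\ge c\sqrt{\log p/n}\Big)\ge\frac34 .$$

The length $\sqrt{\log p/n}$ is the order of the Lasso shrinkage that debiasing is meant to remove. Theorems 3.1, 3.2 and 3.4 immediately give the phase diagram.

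**Corollary 3.1.** Take $A$ and $p$ as in Theorem 3.4. Let $s\asymp n^\alpha$ with $0<\alpha<2/5$, and $m\asymp n^\tau$ with $0\le\tau\le1$. Let $\chi^*$ be the infimum of the $\chi$ for which a root-$n$ valid procedure with $pn^\chi$ bits exists. If $\tau<3\alpha/2$, and in particular if $m=1$, then
$$\chi^*=\max\Big\{0,\ \frac{11\alpha}4-\frac12,\ \frac{9\alpha}2-1\Big\}.$$
If $\alpha\notin(2/11,2/7)$, the same formula holds for all $\tau<5\alpha/2$. If $\tau>5\alpha/2$, then $\chi^*=0$.

## 4 Discussion

The results identify the storage cost of fully online inference across the sparsity range in which root-$n$ inference is possible. At the top of this range the cost is about $ps^2$. This is the size of all observations within distance $s^{-1/2}$ of the margin, so no summary is then essentially smaller than those observations themselves.

One part of the batch-size diagram remains open. For $n^{2/11}<s<n^{2/7}$ and $s^{3/2}\le m\le s^{5/2}$, our bounds do not match. We also do not treat diverging row sums in Assumption 4, or lower bounds for $p<n^3$.

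Algorithm 1 takes $n$, $A$ and an upper bound on the sparsity as inputs. Its logarithmic factors are large and have not been optimized. Its purpose is to show that the lower bound is attained, and a practical version would need different tuning.

## Appendix A: Proofs of Theorems 3.1 and 3.2

### A.1 Smoothness at the margin

**Lemma A.1.** Suppose Assumptions 1 and 2 hold, and let $\mathcal B=\{\beta:\|\beta\|_2\le2A,\ |\beta_1|\ge1/(2A)\}$. There are positive semidefinite matrices $H(\beta,t)$, bounded by $C$ and $C$-Lipschitz in spectral norm on $\mathcal B\times[0,2]$, such that $\nabla^2\mathcal R(\beta)=H(\beta,1)$ and
$$\mathbb E\{\varphi(V^\top\beta)VV^\top\}=\int\varphi(t)H(\beta,t)\,dt$$
for bounded $\varphi$ supported on $[0,2]$.

For fixed $\hat\beta\in\mathcal B$ and any $h\le1$, we have $P(|V^\top\hat\beta-1|\le h)\le Ch$. If $D$ has length $N\ge L^2/h$, then for fixed unit vectors $v,v'$, w.o.p.,
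$$|v^\top\{\hat H_D(h)-\mathbb E\hat H_D(h)\}v'|\le L/\sqrt{Nh}.\tag{A.1}$$

*Proof.* Let $f$ be the conditional density of $V_1$ given the other coordinates $V_{-1}$. Let $V^{\beta,t}$ be $V$ with $V_1$ replaced by $(t-V_{-1}^\top\beta_{-1})/\beta_1$. A change of variables gives
$$\mathbb E\{\varphi(V^\top\beta)F(V)\}=\int\varphi(t)\,|\beta_1|^{-1}\mathbb E\{F(V^{\beta,t})f(V_1^{\beta,t}\mid V_{-1})\}\,dt.\tag{A.2}$$
Taking $F(V)=VV^\top$ defines $H(\beta,t)$. In $\nabla\mathcal R=-\mathbb E\psi$, the integral over $V_1$ has endpoint $V_1^{\beta,1}$, whose gradient in $\beta$ is $-V^{\beta,1}/\beta_1$. Differentiating gives the Hessian formula.

For unit $v$, the variable $v^\top V^{\beta,t}$ has sub-Gaussian norm at most $C$. Its increments have sub-Gaussian norm at most $C(\|\beta-\beta'\|_2+|t-t'|)$. Hölder's inequality and Assumption 2 then give boundedness and the Lipschitz property.

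Taking $F=1$ in (A.2) gives the probability bound. The same formula bounds the $k$-th absolute moment of $(2h)^{-1}\mathbf 1\{|1-V^\top\hat\beta|\le h\}(v^\top V)(V^\top v')$ by $k!\,C^kh^{1-k}$. Bernstein's inequality gives (A.1). ∎

For $\|\beta-\beta^*\|_2\le A$ and $\Delta=\beta-\beta^*$, it follows that
$$\|\nabla\mathcal R(\beta)-H\Delta\|_2\le C\|\Delta\|_2^2,\qquad \|\nabla\mathcal R(\beta)\|_2\le C\|\Delta\|_2,\qquad \Delta^\top\nabla\mathcal R(\beta)\ge c\|\Delta\|_2^2.\tag{A.3}$$
Here $\nabla\mathcal R$ denotes the subgradient $-\mathbb E\psi$. For small $\Delta$, these bounds follow from Lemma A.1. For the remaining $\Delta$, use $\|\nabla\mathcal R\|_2\le C$ and convexity along the ray from $\beta^*$.

We use two more facts. By Assumption 1, for fixed $\beta$ and unit $v$, w.o.p.,
$$|v^\top\{\bar\psi_D(\beta)-\mathbb E\psi(\beta)\}|\le L/\sqrt N.\tag{A.4}$$
Also, for real $t$ and $|e|\le c$,
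$$|\operatorname{soft}(t+e,c)|\le|t|,\qquad|\operatorname{soft}(t+e,c)-t|\le2c.\tag{A.5}$$

### A.2 Proof of Theorem 3.1

Each segment is analyzed conditionally on the past, and all bounds hold w.o.p. Put $\epsilon_n=L^4\sqrt{s/n}$. The scaling condition gives
$$\lambda\le\epsilon_n\le\min(h,L^{-21}),\qquad h\epsilon_n=L^{-3}\lambda=\mu/L .$$

*Step 1.* By (A.3), the map $\beta\mapsto\beta-\omega\nabla\mathcal R(\beta)$ shrinks the distance to $\beta^*$ by a factor $1-c$ within the ball of radius $A$. By (A.4), each coordinate of the sampled gradient has error at most $2L^4/\sqrt n$.

Apply the first part of (A.5) off the support of $\beta^*$, and the second part on it. Then
$$\|\beta^{\rm new}-\beta^*\|_2\le(1-c)\|\beta-\beta^*\|_2+4\omega\epsilon_n .$$
The iterates stay in the ball, and $\delta=\beta^*-\hat\beta$ satisfies $\|\delta\|_2\le C\epsilon_n$. By Lemma A.1, the matrix $\bar H=\mathbb E\{\hat H_D(h)\mid\hat\beta\}$ satisfies
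$$\|\bar H-H\|_{\rm op}\le Ch.\tag{A.6}$$

*Step 2.* Lemma A.1 gives $\|\hat H_D(L^{-7})-H\|_\infty\le CL^{-7}$. Hence $\Theta_j$ is feasible and $\|\tilde\Theta_j\|_1\le A$. It follows that
$$\|\tilde\Theta_j-\Theta_j\|_\infty\le A\|H\tilde\Theta_j-e_j\|_\infty\le CL^{-6}.$$
Symmetrization preserves both bounds. Since $\|v\|_2^2\le\|v\|_1\|v\|_\infty$,
$$\|\hat\Theta\|_{\rm op}\le\|\hat\Theta\|_{L_1}\le A,\qquad\|\hat\Theta_j-\Theta_j\|_2\le CL^{-3}.\tag{A.7}$$

*Step 3.* Let $\xi$ be $g$ minus its conditional mean. By (A.3) and (A.4),
$$g=H\delta+\xi+e,\qquad\|e\|_2\le C\epsilon_n^2=o(\mu),\qquad\|\xi\|_\infty\le\lambda.\tag{A.8}$$
Clipping is 1-Lipschitz and leaves $\xi$ unchanged. Thus $\operatorname{clip}(g,\lambda)=\xi+\zeta$ with $\|\zeta\|_2\le C\epsilon_n$. For any vector $v$ determined by windows 1 and 2, (A.4) now gives
$$\|x\|_\infty\le A\lambda,\qquad|v^\top x|\le C\epsilon_n\|v\|_2.\tag{A.9}$$
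Put $b^*=\Theta(g-\xi)-\hat\Theta\zeta$. Then $\|b^*\|_2\le C\epsilon_n$. By (A.4) and (A.7),
$$\|g-Hx-Hb^*\|_\infty=\|H(\Theta-\hat\Theta)\xi\|_\infty\le CL^{-3}\lambda=o(\mu).\tag{A.10}$$

*Step 4.* We show that
$$\|y-Hx\|_\infty=o(\mu).\tag{A.11}$$
Since $|\bar H_{jk}|\le2A$, the functions $\chi_\rho$ telescope to give
$$H=\sum_\rho\chi_\rho(\bar H)+\mathcal E,\qquad\mathcal E=H-\bar H+\operatorname{clip}(\bar H,h^2).$$
Each row of $\operatorname{clip}(H,h^2)$ has squared Euclidean norm at most $Ah^2$. By (A.6), each row of $\mathcal E$ therefore has norm at most $Ch$. Then (A.9) gives $\|\mathcal Ex\|_\infty\le Ch\epsilon_n=o(\mu)$.

Fix a row $j$ and a level $\rho$. Call $k$ *relevant* if $|\bar H_{jk}|>\rho/2$. By Assumption 4 and (A.6), there are at most $4A/\rho+Ch^2/\rho^2\le C/\rho$ relevant columns. By Chernoff's bound, at most $C\phi_\rho/\rho$ of them are selected.

By (A.1), every computed entry is within $\rho L^{-4}$ of $\bar H_{jk}$. Hence irrelevant columns contribute zero. Since $\chi_\rho$ is 1-Lipschitz, replacing the computed entries by $\bar H_{jk}$ changes $y_j$ by at most $CL^{-4}\lambda$.

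It remains to compare
$$\phi_\rho^{-1}\sum_{k\text{ selected}}\chi_\rho(\bar H_{jk})x_k\qquad\text{with its mean}\qquad\sum_k\chi_\rho(\bar H_{jk})x_k .$$
They coincide if $\phi_\rho=1$. Otherwise the terms are independent, bounded by $A\lambda L^{-10}$, and have total variance at most $C\lambda^2L^{-10}$. Bernstein's inequality bounds the difference by $CL^{-4}\lambda$. Summing over the $O(L)$ levels proves (A.11).

*Step 5.* By (A.6), (A.10) and (A.11), $\|g-y-\bar Hb^*\|_\infty=o(\mu)$. The eigenvalues of $\bar H$ lie in $[1/(2A),2A]$, and we may take $\omega\le1/(2A)$.

We claim that $\|b^t\|_2\le4A^2\|b^*\|_2$ for all $t$. If this holds at time $t$, then (A.1) gives
$$\|\{\hat H_D(h)-\bar H\}b^t\|_\infty\le Ch\epsilon_n=o(\mu).$$
By (A.5),
$$\|b^{t+1}\|_2\le\|(I-\omega\bar H)b^t+\omega\bar Hb^*\|_2\le\Big(1-\frac\omega{2A}\Big)\|b^t\|_2+2A\omega\|b^*\|_2,$$
which proves the claim.

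Also by (A.5), $\|b^{t+1}-b^t-\omega(g-y-\bar Hb^t)\|_\infty\le2\omega\mu$. There are at least $\epsilon_n/\mu$ iterations, so averaging gives $\|g-y-\bar H\bar b\|_\infty\le C\mu$. Hence $\|H(x+\bar b)-g\|_\infty\le C\mu$. Multiplying by $\Theta$ and using (A.8), we obtain
$$\|\hat\beta^{\rm de}-\beta^*-\Theta\xi\|_\infty\le C\mu.\tag{A.12}$$

*The linear term and the variance.* The indicators in $\psi(\hat\beta)$ and $\psi(\beta^*)$ differ with probability at most
$$P(|V^\top\beta^*-1|\le L\epsilon_n)+P(|V^\top\delta|>L\epsilon_n)\le CL^{-20}.$$
By Cauchy–Schwarz, the $k$-th absolute moment of $\Theta_j^\top\{\psi(\hat\beta)-\psi(\beta^*)\}$ is at most $k!\,C^kL^{-10}$. By Bernstein's inequality, replacing $\hat\beta$ by $\beta^*$ in $\xi$ changes $\Theta_j^\top\xi$ by $o(\mu)$. Since $\mathbb E\psi(\beta^*)=0$, including the other $4n_0$ observations in the average changes it by at most $CL\sqrt{n_0}/n\le C\mu$. With (A.12), this proves the representation.

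The same moment bound, (A.7) and Bernstein's inequality give $|\hat\sigma_j^2-\sigma_j^2|\le C/L$. By Lemma A.1, for a small constant $c'$,
$$\mathbb E\,\psi(\beta^*)\psi(\beta^*)^\top\succeq\int_{1-c'}^1H(\beta^*,t)\,dt\succeq cI .$$
Thus $c\le\sigma_j\le C$. The Berry–Esseen theorem gives root-$n$ validity. ∎

### A.3 Proof of Theorem 3.2

Steps 1, 2, 3 and 5 fit in their windows and keep $O(pL^{23})$ numbers. In particular, the product $\hat H_D(h)b^t$ is accumulated as a vector.

In Step 4, $N_\rho\le2s^{5/2}L^{40}$, so $K_\rho\ge2$. W.o.p. at most $2\phi_\rho(p+1)$ columns are selected. The number of tiles is then at most
$$\Big(\frac{p+1}{u_\rho}+1\Big)\Big(\frac{2\phi_\rho(p+1)}{u_\rho}+1\Big)\le\frac{K_\rho}{32}+\frac{3K_\rho}8+1\le K_\rho .$$
All levels together therefore use at most $Cn/L^5\le n_0$ observations.

W.o.p. a segment contains at most $CL^{10}\rho^{-2}$ observations near the margin. Keeping $2u_\rho$ coordinates of each takes at most
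$$C\Big(\frac{pL^{26}}{n\rho^4h}+\frac{pL^{23}}{\rho^{5/2}\sqrt{nh}}+\frac{L^{10}}{\rho^2}\Big)\le CpL^{80}\mathcal M(s,n)$$
numbers, because $\rho\ge h^2$.

If $m\ge s^{5/2}L^{41}$, use one tile per level, containing all rows and all selected columns. After skipping fewer than $N_\rho$ observations, its segment lies inside one batch, so it need not be stored. The proof of Theorem 3.1 does not depend on the tiling.

Finally, round each stored number to a multiple of $p^{-10}$, evaluating margin indicators before rounding an observation. Stop if a number exceeds $p^{10}$ or one of the counts above is exceeded. Stopping has negligible probability. Rounding perturbs each average and iterate by $O(p^{-5})$ in Euclidean norm, which every error bound in Section A.2 absorbs. Each number takes $O(L)$ bits. ∎

## Appendix B: Proof of Theorem 3.3

Expectations are taken under $Q_0$, with $\theta$ drawn independently of the data. Conditional expectations hold $\theta$ fixed. Let $\mathcal F_t$ be generated by the first $t$ observations, and put $\nu=\sum_l\nu_l$ and
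$$\xi_t(\theta)=\rho\,w_{tj}\sum_lz_{tk_l}\in[-1/2,1/2].$$
In Sections B.1 and B.2, $(N_t)$ is any state sequence such that $N_0$ is constant and $N_t$ is a function of $(N_{t-1},w_t,z_t)$. Lemma B.1 and bound (B.3) also apply, with the same proofs, when $w_t$ has a single coordinate.

### B.1 A truncated likelihood ratio

Let $\mathcal K_t(\theta)$ be any events determined by $N_t$. Define $F_0=1$ and
$$\tilde F_t=\mathbb E\{F_{t-1}(1+\xi_t)\mid N_t\},\qquad F_t=\tilde F_t\,\mathbf 1\{\tilde F_t\le2\}\mathbf 1_{\mathcal K_t^c},\qquad G_t=\mathbb E\Big(\sum_{i\le t}F_{i-1}\xi_i\,\Big|\,N_t\Big).$$
Let $D_t=\tilde F_t-F_t$. Note that $0\le F_t\le2$ and $0\le D_t\le3$.

**Lemma B.1.** We have $\tilde F_t\le1+G_t$. The total variation distance between the two laws of $(j,N_T)$ is at most $\sqrt{T\bar\nu}+\sum_t\mathbb ED_t$.

*Proof.* For $i\le t$, the state $N_t$ is independent of $\mathcal F_i$ given $N_i$. Hence
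$$\mathbb E(F_i\mid N_t)=\mathbb E(F_{i-1}+F_{i-1}\xi_i-D_i\mid N_t).$$
Summing over $i$ gives $F_t=1+G_t-\mathbb E(\sum_{i\le t}D_i\mid N_t)$, and the first claim follows.

The true likelihood ratio $f_t(\theta)$ of $N_t$ obeys the same recursion without truncation, so $f_t\ge F_t$. Let $\mathbb E_k$ average over the columns of $\theta$. The total variation distance is
$$\mathbb E(1-\mathbb E_kf_T)_+\le\mathbb E|\mathbb E_kG_T|+\sum_t\mathbb ED_t .$$
The variables $\mathbb E_k(F_{i-1}\xi_i)$ are martingale differences of the form $\rho w_{ij}\sum_kc_kz_{ik}$, with predictable $0\le c_k\le2\nu(k)$. Each has second moment at most $4\rho^2s\bar\nu\le\bar\nu$. Thus $\mathbb E|\mathbb E_kG_T|\le\sqrt{T\bar\nu}$. ∎

### B.2 Row and column loads

Fix $t$. For $i\le t$, define
$$a_{ij}=\mathbb E(w_{ij}\mid N_t,\mathcal F_{i-1},z_i,w_{i,<j}),\qquad b_{ik}=\mathbb E(z_{ik}\mid N_t,\mathcal F_{i-1},w_i,z_{i,<k}).$$
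For a random vector $y\in\mathbb R^t$, write $\|y\|_*^2=\mathbb E(\|y\|_2^2\mid N_t)$. Given $N_t$, this is a Hilbert norm. The *loads*
$$u_j(t)=\|a_{\cdot j}\|_*^2,\qquad v_k(t)=\|b_{\cdot k}\|_*^2$$
measure how much the state remembers about a row or a column.

Let $\pi(N_t)$ be the probability of the realized state. Given $N_t$, the data have Kullback–Leibler divergence $\log\{1/\pi(N_t)\}$ from the uniform law. The chain rule and Pinsker's inequality give
$$\max\Big\{\sum_ju_j(t),\sum_kv_k(t)\Big\}\le2\log\{1/\pi(N_t)\}.\tag{B.1}$$
If the state takes at most $2^b$ values, then
$$P\{\log(1/\pi(N_t))>b\}\le(2/e)^b.\tag{B.2}$$

**Lemma B.2.** For $i\le T$, let $(\epsilon_{ia})_{a\le q}$ be independent fair signs that are $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Let $c_{ia}\in[0,2]$ be $\mathcal F_{i-1}$-measurable. W.o.p., simultaneously for all $y\in\mathbb R^T$, fewer than $T$ indices $a$ satisfy $|\sum_ic_{ia}\epsilon_{ia}y_i|>L\|y\|_2$.

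*Proof.* If $T$ indices satisfy the inequality, some signed sum of the corresponding vectors $(c_{ia}\epsilon_{ia})_i$ has norm above $TL$. Its inner product with some point of a $1/2$-net of the unit sphere then exceeds $TL/2$.

For fixed indices, signs and net point, Azuma's inequality bounds the probability of this by $\exp(-TL^2/32)$. There are at most $(2q)^T5^T$ choices. ∎

Write $G_t=\sum_lG_{t,l}$, with one term for each column of the star. The tower property gives two representations:
$$G_{t,l}=\rho\,\mathbb E\Big(\sum_iF_{i-1}z_{ik_l}a_{ij}\,\Big|\,N_t\Big)=\rho\,\mathbb E\Big(\sum_iF_{i-1}w_{ij}b_{ik_l}\,\Big|\,N_t\Big).$$

In the first, fix all of $\theta$ except $k_l$. Apply Lemma B.2 with index $k_l$ and $y=a_{\cdot j}$, which does not depend on $k_l$. The exceptional indices have $\nu_l$-mass at most $T\bar\nu$, and the sum is always at most $2T$ in absolute value. Therefore
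$$|G_{t,l}|\le\rho L\sqrt{u_j(t)}+R_{t,l},\qquad R_{t,l}\ge0,\quad\mathbb ER_{t,l}\le3\rho T^2\bar\nu.\tag{B.3}$$

In the second, fix the columns and apply Lemma B.2 with index $j$. The exceptional rows have mass at most $T/q$, and $s/q\le\bar\nu$. Hence, for any set $\mathcal C$ of columns determined by $N_t$,
$$\Big|\sum_{l:k_l\in\mathcal C}G_{t,l}\Big|\le\rho L\Big\|\sum_{l:k_l\in\mathcal C}b_{\cdot k_l}\Big\|_*+R_{t,0},\qquad R_{t,0}\ge0,\quad\mathbb ER_{t,0}\le3\rho T^2\bar\nu.\tag{B.4}$$

In cases (a) and (b) we have $m'\le r/2$ for large $p$. Group consecutive batches into *blocks* of length between $r/2$ and $r$; the last block may be shorter. Write $M_\tau$ for the state of the procedure at a batch boundary $\tau$.

### B.3 Case (a)

The idea is that detection requires the planted row and a planted column to be heavily loaded at the same time.

We may assume $B\ge L^2$. Let $\tau$ be the last block boundary and $\tau'$ the last batch boundary strictly before $t$. Take
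$$N_t=(M_\tau,\ M_{\tau'},\ \text{the observations in }(\tau',t]).$$
Then $M_T$ is a function of $N_T$.

Let $u_j^\circ,v_k^\circ$ be the loads at time $\tau$, defined with $M_\tau$ as the state. Given $M_\tau$, the state $N_t$ is independent of $\mathcal F_\tau$. So the terms with $i\le\tau$ are the same for both states, and
$$u_j(t)\le u_j^\circ+r,\qquad v_k(t)\le v_k^\circ+r.\tag{B.5}$$

Choose
$$\mathcal K_t=\{u_j^\circ>r\text{ and }v_{k_l}^\circ>r\text{ for some }l\}.$$
By (B.1) and (B.2), w.o.p. at most $2B/r$ rows and $2B/r$ columns have such loads. Up to a negligible term,
$$P(\mathcal K_t)\le\frac{2B}{qr}\cdot\frac{2B\bar\nu}r .$$

The event $\mathcal K_t$ is the same throughout a block, and it is empty in the first block. On this event, $F_t=0$ after the first step of the block, so later steps lose nothing. These events therefore contribute at most
$$\frac{C\bar\nu TB^2}{qr^3}+o(1)=o(1)$$
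to $\sum_t\mathbb ED_t$. By Lemma B.1 and $T^3\bar\nu\to0$, it remains to prove
$$P(G_t>1,\ \mathcal K_t^c)\le CT^2\bar\nu.\tag{B.6}$$

The state $N_t$ has at most $2B+2qm'$ bits. By (B.1), (B.2) and condition (a), w.o.p.,
$$\sum_k\nu(k)v_k(t)\le4\bar\nu(B+qm')\le r.\tag{B.7}$$
Call $k$ *heavy* if $v_k(t)>2r$, and *light* otherwise.

*Heavy columns.* Given $N_t$ satisfying (B.7), the number of heavy planted columns is a sum of independent indicators with total mean at most $1/2$. It is therefore at most $L$ w.o.p. If it is positive and $\mathcal K_t$ fails, then (B.5) gives $u_j(t)\le2r$. By (B.3), the heavy columns contribute at most
$$\rho L^2\sqrt{2r}+\sum_{l\ge1}R_{t,l}\le2/L+\sum_{l\ge1}R_{t,l}.$$

*Light columns.* Given $N_t$, the vectors $y_l=b_{\cdot k_l}\mathbf 1\{k_l\text{ light}\}$ are independent random elements of a Hilbert space, with randomness coming from $k_l$. They satisfy $\|y_l\|_*\le\sqrt{2r}$ and $\sum_l\mathbb E_k\|y_l\|_*^2\le r$.

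We use Bernstein's inequality in Hilbert space (Pinelis, 1994). For independent centered elements with norms at most $b$ and total second moment at most $v$, the norm of their sum exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$. Hence, w.o.p.,
$$\Big\|\sum_l(y_l-\mathbb E_ky_l)\Big\|_*\le L^{3/2}\sqrt r .$$

For the mean, (B.7) gives $\sum_{k\text{ heavy}}\nu(k)\sqrt{v_k(t)}\le\sqrt r$. Therefore
$$\Big\|\sum_l\mathbb E_ky_l\Big\|_*\le\Big\|\sum_k\nu(k)b_{\cdot k}\Big\|_*+\sqrt r .$$
For fixed $i$, the variables $z_{ik}$ are orthogonal in $k$. So are the martingale differences $z_{ik}-b_{ik}$. Both have second moments at most one, which gives
$$\mathbb E\Big\|\sum_k\nu(k)b_{\cdot k}\Big\|_*^2\le4T\sum_k\nu(k)^2\le4T^2\bar\nu .$$
Thus $\|\sum_ly_l\|_*\le2L^{3/2}\sqrt r$ outside an event of probability $CT^2\bar\nu$. By (B.4), the light columns then contribute at most $2L^{-1/2}+R_{t,0}$.

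Outside the exceptional events, $G_t>1$ on $\mathcal K_t^c$ forces $\sum_{l\ge0}R_{t,l}>1/2$. This sum has mean at most $3(s+1)\rho T^2\bar\nu\le3T^2\bar\nu$. Markov's inequality proves (B.6).

### B.4 Cases (b) and (c)

A *one-row procedure* sees $z_t$ and a single sign $w_t$. Its state consists of all of $z_1,\dots,z_t$ and a string taking at most $2^{3r}$ values.

**Lemma B.3.** For every one-row procedure, the laws of the final state under the uniform law and under the star mixture are at total variation distance $o(1)$, uniformly over procedures.

*Proof.* First consider a single column $k\sim\nu_l$ with correlation $2\rho$. Given the state, the signs $w_1,\dots,w_t$ are uniform on a set. The density of this set is the conditional probability of the string given $z_1,\dots,z_t$. The argument for (B.1) and (B.2) therefore bounds the row load by $6r$ w.o.p.

By (B.3), w.o.p. $|G_t|\le2\rho L\sqrt{6r}+R_{t,1}=o(1)+R_{t,1}$. Lemma B.1, with every $\mathcal K_t$ empty, bounds the distance in this case by
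$$\sqrt{T\bar\nu}+C\rho T^3\bar\nu .$$

Now add the columns of the star one at a time. Fix $k_1,\dots,k_{l-1}$. With probability $1/2$, independently at each time, replace $w_t$ by a sign with conditional mean $2\rho\sum_{l'<l}z_{tk_{l'}}\in[-1,1]$. This maps the uniform law to the star with $l-1$ columns. It maps the single column $k_l$ with correlation $2\rho$ to the star with $l$ columns.

After fixing the auxiliary randomness, the composition is again a one-row procedure, so the preceding bound applies. Summing over $l$, and using $s\le T$ and $s\rho\le1/2$, gives $\sqrt{T^3\bar\nu}+CT^3\bar\nu=o(1)$. ∎

In case (c), a one-row procedure can keep all of row $j$. The other rows are independent fair signs under both laws and may be fixed. Lemma B.3 proves this case.

For case (b), we use the channel simulation theorem of Harsha et al. (2010). For finite random variables $(\mathsf X,\mathsf Y)$, there are shared randomness, a prefix-free encoder and a decoder with two properties:

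- for every input $\mathsf x$, the decoded output has exactly the law of $\mathsf Y$ given $\mathsf X=\mathsf x$;
- when the input is distributed as $\mathsf X$, the expected codeword length is at most $C\{I(\mathsf X;\mathsf Y)+1\}$.

Fix $j$. In block $e$, condition on the incoming state, the block's $z$-values and its rows before $j$. The outgoing state is then the output of a channel whose input is row $j$ of the block. The later rows act as channel noise. This channel is the same under $Q_0$ and under every star with row $j$. Let $I_{e,j}$ be its conditional mutual information under $Q_0$. The chain rule gives $\sum_jI_{e,j}\le B$.

Simulate these channels in turn, treating the rows before $j$ as shared randomness. Keep the codewords so far and row $j$ of the current block. Abort if the total codeword length exceeds $r$. Given the shared randomness, this is a one-row procedure. Without the abort rule, it reproduces the law of $M_T$ exactly under both hypotheses.

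Under $Q_0$, the abort probability averaged over $j$ is at most
$$\frac Cr\cdot\frac Tr\Big(\frac Bq+1\Big)=o(1).$$
For each $j$, the distance between the laws of $M_T$ is at most its abort probability under $Q_0$ plus the distance in Lemma B.3. Averaging over $j$ proves case (b). ∎

## Appendix C: Proof of Theorem 3.4

### C.1 The least favorable distributions

Put $q=\lfloor(p-1)/2\rfloor$, $\eta=\varepsilon/(12\kappa)$ and $\gamma=\eta\sqrt{L/n}$. Under $P_0$, let $V=(Y,U,W,Z)$ have independent coordinates. Here $Y$ and the entries of $W,Z\in\{\pm1\}^q$ are fair signs, and $U$ has density
$$f_0(u)=(3-|u-1|)_+/9 .$$
Thus $X=Y(U,W,Z)$. Add one independent sign if needed to reach dimension $p$. Direct calculation gives $\mathbb E(U\mathbf 1\{U<1\})=0$ and $f_0(1)=1/3$. Hence $\beta^*=e_1$ and $H=I/3$ under $P_0$.

Let $a(u)=(1-|u+1|)_+$, and define $P_j$ by
$$dP_j/dP_0=1+\gamma a(U)W_j .$$
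When $s\ge n^{2/11}$, also put
$$s_0=s-2,\qquad\rho=\frac1{2s_0},\qquad h=\rho\sqrt{s_0}\,L,\qquad\varphi(u)=\Big(1-\frac{|u-1|}h\Big)_+ .$$
The supports of $a$ and $\varphi$ are disjoint. For $\theta=(j,k_1,\dots,k_{s_0})$ with distinct $k_l$, define
$$\frac{dP_\theta}{dP_0}=\prod_l\{1+\gamma a(U)Z_{k_l}\}+\varphi(U)\,W_j\operatorname{clip}\Big(\rho\sum_lZ_{k_l},\,h\Big).\tag{C.1}$$

**Lemma C.1.** For large $n$, these distributions belong to $\mathcal P(s)$. Under $P_j$ and $P_\theta$, the coefficient of $W_j$ has absolute value at least $c\gamma$.

*Proof.* We treat $P_\theta$. Since $s\gamma\to0$ and $h\to0$, the ratio (C.1) is uniformly $1+o(1)$. It has conditional mean one given $U$. It is 2-Lipschitz in $U$, because $\varphi$ is $h^{-1}$-Lipschitz and the clipped term is at most $h$. Assumptions 1 and 2 therefore hold with absolute constants, and Lemma A.1 applies near $e_1$.

Let $\mathbf 1_S$ indicate the coordinates $Z_{k_l}$, and let $e$ indicate $W_j$. Put $c_a=\mathbb Ea(U)>0$. By symmetry,
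$$-\nabla\mathcal R(e_1)=c_a\gamma\mathbf 1_S,\qquad H^0:=\nabla^2\mathcal R(e_1)=\tfrac13\{I+\rho'(e\mathbf 1_S^\top+\mathbf 1_Se^\top)\}.$$
Here $\rho'=\rho\{1+o(1)\}$, because clipping occurs with probability at most $2e^{-L^2/2}$.

The Newton step $\Delta=c_a\gamma(H^0)^{-1}\mathbf 1_S$ satisfies $\|\Delta\|_2\le C\sqrt s\gamma$ and
$$e^\top\Delta=-\frac{3c_a\gamma s_0\rho'}{1-s_0\rho'^2}=-\tfrac32c_a\gamma\{1+o(1)\}.$$
By Lemma A.1, $\|\nabla\mathcal R(e_1+\Delta)\|_2\le Cs\gamma^2$, and $\mathcal R$ is strongly convex on a fixed ball around $e_1$. Its minimizer is therefore unique and lies within $Cs\gamma^2=o(\gamma)$ of $e_1+\Delta$. This proves the claim about $W_j$.

All coordinates other than $U$, $W_j$ and the $Z_{k_l}$ are independent fair signs. Their coefficients vanish by Jensen's inequality, which gives Assumption 3.

For the same reason, $H$ and $H^0$ are diagonal outside one block of size $s$. Thus
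$$\|H-H^0\|_{L_1}\le\sqrt s\,\|H-H^0\|_{\rm op}\le Cs\gamma\to0 .$$
Hence $\|3H-I\|_{L_1}\le1/2+o(1)$, and a Neumann series gives Assumption 4.

For $P_j$ the argument is the same, with $H^0=I/3$ and $\Delta=3c_a\gamma e$. ∎

Let $j$ be uniform, and let $M$ be the final state. It suffices to find a mixture of alternatives with row $j$ under which $(j,M,\text{seed})$ has total variation distance $o(1)$ from its law under $P_0$.

Indeed, under $P_0$ the interval for $W_j$ contains $0$ with probability at least $0.9$. By closeness of the laws, it also meets $\{t:|t|\ge c\gamma\}$ with probability at least $0.9-o(1)$. Its length is then at least $c\gamma$ with probability at least $0.8-o(1)$, averaged over $j$.

### C.2 Case (i)

Use the alternatives $P_j$. Let $\mathcal G$ consist of the seed and all the $U_i$. The sample likelihood ratio $\ell_j$ of $P_j$ depends only on $\mathcal G$ and $W_{\cdot j}$. It has conditional mean one given $\mathcal G$, and second moment at most $e^{n\gamma^2}=p^{\eta^2}$.

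For any event $E$ determined by $M$ and the seed,
$$P_j(E)-P_0(E)=\mathbb E_0\big[\ell_j\{P_0(E\mid\mathcal G,W_{\cdot j})-P_0(E\mid\mathcal G)\}\big].$$
By Cauchy–Schwarz and Pinsker's inequality, this is at most $\{p^{\eta^2}I(M;W_{\cdot j}\mid\mathcal G)\}^{1/2}$. The $W_{\cdot j}$ are independent, so these mutual informations sum to at most $B$. The average distance is at most $(p^{\eta^2}B/q)^{1/2}\to0$.

### C.3 Cases (ii)–(iv)

Case (ii) is covered by (i) when $s\le n^{2/11}$, and by (iii) when $s\ge n^{2/7}$. Case (iii) is covered by (i) when $s^{9/2}\le n^{1+\varepsilon/2}$. We exclude these subcases, so $s\ge n^{2/11}$ from now on.

Choose $s_0$ disjoint groups of columns, each of size $g=\lfloor q/s_0\rfloor$. Draw $k_l$ uniformly from the $l$-th group, independently, and use the alternatives $P_\theta$.

An observation from $P_\theta$ can be generated in two stages. Draw $U$, and mark the observation *active* with probability $\varphi(U)$. Then draw $(W,Z)$ with density
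$$1+W_j\operatorname{clip}\Big(\rho\sum_lZ_{k_l},h\Big)\ \text{ if active},\qquad\prod_l\{1+\gamma a(U)Z_{k_l}\}\ \text{ otherwise}.$$
Mark observations in the same way under $P_0$. Removing the clipping changes the law of the sample by a negligible amount, so we remove it.

Let $\mathcal G$ contain the seed, the marks, and all data except the pairs $(W_i,Z_i)$ of the active observations. Given $\theta$, the likelihood ratio of $\mathcal G$ is $\prod_l\ell_{k_l}$, where
$$\ell_k=\prod_i\{1+\gamma a(U_i)Z_{ik}\}.$$
Under $P_0$ and given the $U_i$, the $\ell_k$ are independent, with mean one and second moment at most $p^{\eta^2}$. The mixture likelihood ratio therefore has second moment at most $(1+p^{\eta^2}/g)^{s_0}\to1$. Hence the two laws of $\mathcal G$ are at total variation distance $o(1)$.

By the Hoeffding and Chernoff bounds, the following hold with $P_0$-probability tending to one:

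- $|\log\ell_k|\le3\eta L$ for every $k$;
- there are at most $T=\lceil nh\rceil$ active observations;
- each batch contains at most $m'=mh+L^2$ active observations.

Condition on such a value of $\mathcal G$. Under the mixture, $j$ remains uniform and the $k_l$ remain independent, with $\nu_l(k)\propto\ell_k$ on the $l$-th group. The procedure becomes a deterministic $B$-bit procedure on the active observations. Pad this stream to length $T$ with ignored observations.

This is the setting of Theorem 3.3 with $s_0$ columns and
$$\bar\nu\le\frac{p^{6\eta}}g\le\frac{Cn^{\varepsilon/2}s}p,\qquad r\asymp\frac{s^2}{L^6},\qquad T\asymp\frac{nL}{\sqrt s}.$$
We have $s_0\le T$ and $r\ge L^2$. Since $p\ge n^3$, also $T^3\bar\nu\le CL^3n^{\varepsilon/2}/\sqrt s\to0$. It remains to check one of conditions (a)–(c).

*Case (ii).* Since $s\le n^{2/7}$, we have $B\le n^{-\varepsilon}ps$. Therefore
$$\bar\nu(B+qm')\le C(n^{-\varepsilon/2}s^2L+n^{\varepsilon/2}sL^2)=o(r),\qquad\frac{\bar\nu TB^2}{qr^3}\le Cn^{-3\varepsilon/2}L^{19}\to0 .$$
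Condition (a) holds.

*Case (iii).* Here $m'\le Cn^{-\varepsilon}s^2L+L^2=o(r)$, and
$$\frac{T(B/q+1)}{r^2}\le CL^{13}\Big(n^{-\varepsilon}+\frac n{s^{9/2}}\Big)\to0 .$$
Condition (b) or (c) holds.

*Case (iv).* Here $T/r\le CnL^7/s^{5/2}\to0$, so condition (c) holds.

In each case, Theorem 3.3 shows that the conditional laws of $(j,M)$ are at distance $o(1)$, uniformly over the values of $\mathcal G$ considered. Together with the bound for $\mathcal G$ and the reduction in Section C.1, this proves Theorem 3.4. ∎
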